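# Two-level additive Schwarz preconditioners under coefficient jumps in 2D: sharp worst-case bounds for GDSW and the cost of reducing the coarse space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-level overlapping Schwarz preconditioners with exact solvers are studied for $\mathbb P_k$ elements on quasi-uniform triangular meshes. The subdomains are shape-regular, and the diffusion coefficient is an arbitrary positive constant on each of them. Let $H$, $h$, and $\delta$ be the subdomain size, mesh size, and overlap, let $d$ be a lower bound for the lengths of the subdomain edges, and set $L=1+\log(Hk^2/h)$ and $\Lambda=1+\log(H/d)$. For $\delta/H$ and $d/H$ below a fixed constant, the worst condition number over coefficients and partitions is determined up to constant factors. For the Generalized Dryja–Smith–Widlund (GDSW) coarse space it is $H/\delta+\Lambda L$. For the reduced space (RGDSW) it is $\Lambda H/\delta+\Lambda L$, $\Lambda H/\delta+L^2$, or $LH/\delta+L^2$, according to whether three, four, or at least five subdomains may meet at a vertex. No coarse space with a bounded nodal basis at the subdomain vertices avoids the term $LH/\delta$ on all partitions. On the partition of a square into $2n^2$ triangles, a coefficient-independent coarse space needs dimension $2n^2-O(n)$ to avoid it, about twice the dimension of RGDSW. Dimension $2n^2$ suffices for the bound $H/\delta+L^2$.

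**Key words.** domain decomposition, overlapping Schwarz, GDSW, RGDSW, coefficient jumps, lower bounds, high-order finite elements

**MSC codes.** 65N55, 65N30, 65F08

## 1. Introduction

Overlapping Schwarz methods are well suited to high-order discretizations. For the Poisson problem, a lowest-order coarse space and generous overlap give condition numbers independent of the degree $k$ [14, 15]. For small overlap, a factor $H/\delta$ appears [10], which Brenner [3] showed to be necessary.

Coarse spaces defined by interface values need no coarse mesh and can handle coefficient jumps between subdomains. For linear elements in the plane, Dohrmann, Klawonn, and Widlund [6] proved the jump-independent bound $C(1+H/\delta)(1+\log(H/h))^2$ for GDSW, which has one function per subdomain vertex and one per edge. Dohrmann and Widlund [7] obtained $C(1+H/\delta)(1+\log(H/h))$ with only one function per vertex, and later introduced the RGDSW spaces [8]. For elements of degree $k$, Bevilacqua, Klawonn, Lanser, and Wasiak [1] give the bound

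$$\kappa(M^{-1}A)\le C\Big(1+\frac H\delta\Big)\Big(1+\log\frac Hh\Big)\Big(1+\log\frac{Hk^2}h\Big) \tag{1.1}$$

for both GDSW and RGDSW. Their theorem concerns the Poisson problem, and a remark extends it to piecewise constant coefficients. In their Poisson experiments the two spaces perform almost equally well. Three-dimensional experiments are reported in [2].

Less is known about lower bounds. Brenner and Sung [4] showed that a squared logarithm is attained by several nonoverlapping methods. Subdomains with large coefficients that touch only at a point are a classical obstruction to weighted approximation and multilevel estimates; see Xu [17], Dryja, Sarkis, and Widlund [9], and Oswald [13]. Calvo and Herrera [5] show that a vertex-based method for discontinuous virtual elements needs quasi-monotone coefficients. We are not aware of a result that decides whether the overlap factor and the logarithms really multiply when the coefficient jumps.

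We settle this question for $\mathbb P_k$ elements, subdomainwise constant coefficients, and partitions satisfying (A1)–(A3) below. If $\delta/H$ is below a fixed constant and edges of length $h$ are allowed, the worst cases over coefficients and partitions are

$$\kappa_{\rm GDSW}\simeq\frac H\delta+\Big(1+\log\frac Hh\Big)\Big(1+\log\frac{Hk^2}h\Big),$$

$$\kappa_{\rm RGDSW}\simeq\frac H\delta\Big(1+\log\frac{Hk^2}h\Big)+\Big(1+\log\frac{Hk^2}h\Big)^2 .$$

For GDSW, the two logarithms in (1.1) are therefore exactly right, even on rectangular subdomains, but the overlap term is only added. For RGDSW, the overlap term is multiplied by a logarithm, and the growth in $k$ is $\log^2k$, which exceeds (1.1). We also determine how these bounds improve when the edges are longer or fewer subdomains meet at a vertex.

The product with $H/\delta$ is not caused by the particular RGDSW weights. It occurs for every coarse space with a bounded nodal basis at the vertices, so the bound of [7] is optimal in that class. On a partition into triangles, we find the leading term of the dimension that a coefficient-independent coarse space needs in order to avoid it.

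Sections 2 and 3 fix the problem and the preconditioners. Section 4 states the theorems and proves the upper bounds. Section 5 proves the lower bounds.

## 2. Model problem

Let a bounded polygon $\Omega$ be partitioned into subdomains $\Omega_1,\dots,\Omega_N$. On $H^1_0(\Omega)$ we consider

$$a(u,v)=\sum_{j=1}^N\rho_j\int_{\Omega_j}\nabla u\cdot\nabla v\,dx,\qquad \rho_j>0 .$$

We write $|v|_j=|v|_{H^1(\Omega_j)}$ and denote the mean of $v$ on $\Omega_j$ by $\bar v_j$.

### 2.1. High-order finite element discretization

The triangulation is shape-regular, quasi-uniform of size $h$, and resolves the subdomains. The space $V_h\subset H^1_0(\Omega)$ consists of the continuous piecewise polynomials of degree $k\ge1$. Its degrees of freedom are the values at equidistant nodes, as in [1]. The piecewise linear hat function of a mesh vertex $P$ is denoted by $b_P$.

All planar examples use the *uniform mesh*, which consists of squares of side $h$ cut by their diagonals in the direction $(1,1)$.

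### 2.2. Subdomains and overlap

A *vertex* is a point that lies in at least three of the sets $\overline\Omega_1,\dots,\overline\Omega_N,\mathbb R^2\setminus\Omega$. The *edges* are the components of $\bigcup_j\partial\Omega_j$ that remain after the vertices are removed. Vertices and edges inside $\Omega$ are called *interior*. For an edge $E$, let $\bar v_E$ be the mean of $v$ on $E$. If $E$ separates $\Omega_j$ and $\Omega_l$, let $\rho_E=\min(\rho_j,\rho_l)$.

We fix a constant $C_0$, large enough to admit the examples of section 5, and assume the following.

- **(A1)** Each $\overline\Omega_j$ is a $C_0$-bi-Lipschitz image of a closed disc of radius $H\ge h$. It has at least two and at most $C_0$ vertices.
- **(A2)** If $z$ lies on an edge $E$ at distance $r$ from the endpoints of $E$, then the disc of radius $r/C_0$ about $z$ meets only subdomains adjacent to $E$.
- **(A3)** The overlapping subdomain $\Omega_i'$ is a union of elements. It contains all points of $\Omega$ at distance less than $\delta$ from $\Omega_i$, and none at distance greater than $C_0\delta$. Here $h/C_0\le\delta\le H$.

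The constants hidden in $\lesssim$, $\gtrsim$, and $\simeq$ depend only on $C_0$ and the mesh regularity. So does the sufficiently small constant $c_0>0$ used below.

## 3. Overlapping Schwarz method with GDSW coarse spaces

Let $V_i$ consist of the functions in $V_h$ that vanish outside $\Omega_i'$, and let $R_i$ be the corresponding restriction. Let the columns of $\Phi$ be a basis of a coarse space $V_0\subset V_h$. With the stiffness matrix $A$, the preconditioner is

$$M^{-1}=\Phi(\Phi^TA\Phi)^{-1}\Phi^T+\sum_{i=1}^NR_i^T(R_iAR_i^T)^{-1}R_i .$$

For a given mesh, partition, and overlap, we study

$$\kappa^*=\sup_\rho\kappa(M^{-1}A).$$

For a vertex or edge $X$, let $\theta_X$ equal one at the nodes of $X$, vanish at all other nodes of $\bigcup_j\partial\Omega_j$, and be discrete harmonic in each subdomain. These functions sum to one and do not depend on $\rho$. The GDSW space consists of the functions

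$$u_0=\sum_Pc_P\theta_P+\sum_Ec_E\theta_E,\qquad c_P=c_E=0\ \text{ on }\partial\Omega, \tag{3.1}$$

where $P$ runs over the vertices and $E$ over the edges.

### 3.1. RGDSW and vertex-based spaces

RGDSW is the subspace of (3.1) in which each $c_E$ is the average of the values $c_P$ at the interior endpoints of $E$. An interior edge without an interior endpoint keeps its own function.

We call a coarse space *vertex-based* if it has a basis $\{\phi_P\}$, indexed by the interior vertices, with $\phi_P(P')=\delta_{PP'}$. The basis may depend on $\rho$, provided that its interface values are bounded uniformly in $\rho$. Examples are the piecewise linear space on a coarse triangulation, the space of [7], and RGDSW when each interior edge has an interior endpoint.

## 4. Condition number bounds for GDSW and RGDSW

For $h\le d\le H$, set

$$L=1+\log\frac{Hk^2}{h},\qquad \Lambda=1+\log\frac Hd\le L .$$

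The lower bounds below hold for every overlap that satisfies (A3).

**Theorem 4.1.** *Assume (A1)–(A3). Let every edge have length at least $d$, and let at most $m$ subdomains meet at each interior vertex. Then $\kappa^*\lesssim\mathcal B$, where $\mathcal B$ is given by the following table.*

| Coarse space | $m$ | $\mathcal B$ |
|---|---|---|
| GDSW | $m\ge3$ | $H/\delta+\Lambda L$ |
| RGDSW | $m=3$ | $\Lambda H/\delta+\Lambda L$ |
| RGDSW | $m=4$ | $\Lambda H/\delta+L^2$ |
| RGDSW | $m\ge5$ | $LH/\delta+L^2$ |

*Conversely, let $H/h$ be an integer and $\delta,d\le c_0H$. For every $k\ge1$ and every row of the table, some partition of a rectangle satisfies the hypotheses and has $\kappa^*\gtrsim\mathcal B$.*

**Theorem 4.2.** *Let $H/h$ be an integer and $\delta\le c_0H$.*

*(a) There is a partition of a rectangle into six subdomains, satisfying (A1) and (A2) with $m=5$ and $d=H$, on which every vertex-based coarse space has $\kappa^*\gtrsim LH/\delta$.*

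*(b) In three dimensions, let the subdomains and the elements be the tetrahedra of the Kuhn triangulations of $(0,3H)^3$ with sizes $H$ and $h$. For $\mathbb P_k$ elements, every vertex-based coarse space has*

$$\kappa^*\gtrsim\frac H\delta\cdot\frac{Hk^2}h .$$

**Theorem 4.3.** *Let $n\ge5$, let $H/h$ be an integer, and let $\delta\le c_0H$. On $(0,nH)^2$, use the uniform mesh of size $h$, and take the $2n^2$ triangles of the uniform mesh of size $H$ as subdomains. Let $V_0\subset V_h$ be any subspace that does not depend on $\rho$.*

*(a) If $\dim V_0<(n-4)^2$, then $\kappa^*=\infty$.*

*(b) If $\dim V_0<2(n-4)^2$, then $\kappa^*\gtrsim LH/\delta$.*

*(c) Some such space with $\dim V_0\le2n^2$ has $\kappa^*\lesssim H/\delta+L^2$.*

On this partition, RGDSW has dimension $n^2+O(n)$ and GDSW has dimension $4n^2+O(n)$. Thus RGDSW is asymptotically as small as a robust coefficient-independent space can be, and removing the product requires twice its dimension. For example, if $k=1$ and $\delta\simeq h$, the worst case drops at this threshold from at least order $(H/h)\log(H/h)$ to $O(H/h)$.

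*Remark 4.4.* Under (A1)–(A3), Theorem 4.1 confirms and improves the extension of (1.1) to coefficient jumps for GDSW. For RGDSW with the nodal functions of [1, section 3], that extension fails. At fixed $H/h$ and $H/\delta$, partitions into $O(L^2)$ squares give $\kappa^*\gtrsim\log^2k$.

The edge estimate in [1, section 4.4] treats the interface values as piecewise linear, which gives a different coarse space when $k\ge2$. We do not claim the $\log^2k$ bound for that variant, although Theorem 4.2 applies to it. Nothing here contradicts (1.1) for the Poisson problem.

### 4.1. Auxiliary results

We first collect standard inequalities in the form we need.

**Lemma 4.5.** *Let $v\in V_h$.*

*(a) $\|v-\bar v_j\|^2_{L^\infty(\Omega_j)}\lesssim L|v|_j^2$.*

*(b) For an arc $S\subset\partial\Omega_j$,*

$$\|v-\bar v_j\|^2_{L^2(S)}\lesssim|S|\big(1+\log^+(H/|S|)\big)|v|_j^2\lesssim H|v|_j^2 .$$

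*(c) Let $U\subset\Omega_j$ lie within distance $\lesssim\delta$ of $\partial\Omega_j$. Then some set $U^*\subset\partial\Omega_j$ within distance $\lesssim\delta$ of $U$ satisfies*

$$\delta^{-2}\|v\|^2_{L^2(U)}\lesssim|v|_j^2+\delta^{-1}\|v\|^2_{L^2(U^*)} .$$

*(d) If $\delta\le c_0H$ and $v\in V_i$ with $i\notin\{0,j\}$, then $\|v\|^2_{L^2(\partial\Omega_j)}\lesssim\delta|v|_j^2$ and $\bar v_j^2\lesssim|v|_j^2$.*

*Proof.* Scale to $H=1$. By (A1), the Sobolev and trace embeddings on the disc give

$$\|v-\bar v_j\|_{L^q(\Omega_j)}+\|v-\bar v_j\|_{L^q(\partial\Omega_j)}\lesssim\sqrt q\,|v|_j,\qquad q\ge2 .$$

For (a), take $q=2L$ and use the elementwise inverse inequality $\|w\|_{L^\infty(K)}\lesssim(k^2/h)^{2/q}\|w\|_{L^q(K)}$ for $w\in\mathbb P_k$ [1, section 4.2]. For (b), use Hölder's inequality with $q=2+\log^+(1/|S|)$.

For (c), map to the disc, let $U^*$ be the radial projection of $U$, and integrate along radii from the boundary. For (d), note that $v$ vanishes in $\Omega_j$ outside a boundary layer of width $C_0\delta$. Integration along radii across this layer gives both estimates. ∎

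Parts (a) and (b) show that each vertex $P$ and each edge $E$ of $\Omega_j$ satisfy

$$(u(P)-\bar u_j)^2\lesssim L|u|_j^2,\qquad(\bar u_E-\bar u_j)^2\lesssim\Lambda|u|_j^2 . \tag{4.1}$$

Consequently,

$$(\bar u_j-\bar u_l)^2\lesssim\begin{cases}\Lambda\,(|u|_j^2+|u|_l^2)&\text{if }\Omega_j,\Omega_l\text{ share an edge},\\ L\,(|u|_j^2+|u|_l^2)&\text{if }\Omega_j,\Omega_l\text{ share a vertex}.\end{cases} \tag{4.2}$$

We also use the degree reduction of Eibner and Melenk [11]; see [1, section 4.3]. On a shape-regular triangle $K$, there is a linear projection $I:\mathbb P_{2k}\to\mathbb P_k$ that acts on each side as Gauss–Lobatto interpolation and satisfies $|Iv|_{H^1(K)}\lesssim|v|_{H^1(K)}$ uniformly in $k$. Applied elementwise, it preserves continuity and zero traces.

### 4.2. Edge lemma

On an element side that starts at a vertex $P$ and lies in the interface, $\theta_P$ is given by

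$$p(s)=\prod_{i=1}^k\Big(1-\frac{ks}i\Big),\qquad s=1-b_P\in[0,1].$$

Let $\gamma_k=\sum_{i=1}^k1/i$.

**Lemma 4.6.** *On $[0,1]$, we have $|p|\le1$ and $1-p(s)\ge\frac12\min(1,ks)$. Moreover, $\int_0^1s\,p'(s)^2\,ds\lesssim1$.*

*Proof.* Put $\tilde p(\tau)=p(\tau/k)$. For $0\le\tau\le1$, we have $0\le\tilde p\le1-\tau$. The inequality $1-x\le e^{-x}$ also gives $|\tilde p'|\le e\gamma_ke^{-\gamma_k\tau}$ there.

Now let $r\le\tau\le r+1$ with $1\le r\le k-1$. Bound $|\tau-i|$ by $r+1-i$ for $i\le r$ and by $i-r$ for $i>r$. This gives

$$|\tilde p|\le\binom kr^{-1}\le\frac12,\qquad|\tilde p'|\le2\gamma_k\binom kr^{-1}.$$

The pointwise claims follow. Since $\sum_{r=1}^{k-1}\binom kr^{-2}\lesssim k^{-2}$, we also obtain

$$\int_0^1s\,p'^2\,ds=\int_0^k\tau\,\tilde p'^2\,d\tau\lesssim1+\gamma_k^2/k\lesssim1 .\qquad∎$$

**Lemma 4.7.** *Each vertex $P$ and each edge $E$ of $\Omega_j$ satisfy $|\theta_P|_j^2\lesssim1$ and $|\theta_E|_j^2\lesssim L$. On $\partial\Omega_j$, both functions are bounded by $3$.*

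*Proof.* The pointwise bound follows from $|p|\le1$. Discrete harmonic functions minimize the energy, so it suffices to construct extensions of the two traces.

On a triangle $K$ with corner $P$, the function $s=1-b_P$ has area density $2|K|s\,ds$. By Lemma 4.6, $p(1-b_P)$ has bounded energy, and it has the trace of $\theta_P$.

By [12, Lemma 4.4], there is a piecewise linear $\vartheta$ that equals one at the mesh vertices in $E$, vanishes at the other mesh vertices of $\partial\Omega_j$, and satisfies $|\vartheta|_j^2\lesssim1+\log(H/h)$. The trace of $\theta_E-\vartheta$ is a sum of two terms, one for each endpoint $P$ of $E$. This term is supported on the element side $[P,P']\subset\overline E$, where it equals $g(s)=1-s-p(s)$.

Since $g(0)=g(1)=0$, the quotient $G(s)=g(s)/s$ is a polynomial, and $b_{P'}G(1-b_P)$ is an extension of degree $k$ that vanishes on all other element sides. Using $0\le b_{P'}\le s$ and $sG'=g'-G$, we bound its energy by a constant times

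$$\int_0^1\big(s\,g'^2+g^2/s\big)\,ds\lesssim1+\log k .$$

The last step uses Lemma 4.6 and the estimate $|g(s)|\lesssim\min(1,k^2s)$, which follows from Markov's inequality. ∎

### 4.3. A coefficient-adapted decomposition

We let the partition of unity vary only on the side of an edge with the smaller coefficient. Adapting it to the coefficient is an idea of Graham, Lechner, and Scheichl [18]. As a result, the overlap term carries the weight $\rho_E$ and involves only the edge values of the coarse function.

**Lemma 4.8.** *Let $u\in V_h$, let $u_0$ be of the form (3.1), and put*

$$X_j=\sum_{P\in\partial\Omega_j}(c_P-\bar u_j)^2+L\sum_{E\subset\partial\Omega_j}(c_E-\bar u_j)^2 .$$

*There are $u_i\in V_i$, $1\le i\le N$, with $u=\sum_{i=0}^Nu_i$ and*

$$\sum_{i=0}^Na(u_i,u_i)\lesssim\Big(\frac H\delta+L\Big)a(u,u)+\sum_j\rho_jX_j+\frac H\delta\sum_{E\subset\Omega}\rho_E(c_E-\bar u_E)^2 . \tag{4.3}$$

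*Proof.* Let $w=u-u_0$. The functions $\theta_X$ sum to one, so Lemmas 4.5(a) and 4.7 give

$$|u_0|_j^2+|w|_j^2+\|w\|^2_{L^\infty(\partial\Omega_j)}\lesssim L|u|_j^2+X_j . \tag{4.4}$$

Number the subdomains so that $\rho_1\ge\dots\ge\rho_N$. Put $\chi_i=(1-\operatorname{dist}(\cdot,\Omega_i)/\delta)_+$, and let $\zeta_i$ be the piecewise linear interpolant of $\chi_i\prod_{l<i}(1-\chi_l)$. These products telescope, so $\sum_i\zeta_i=1$. Moreover, $0\le\zeta_i\le1$, and $\zeta_i$ vanishes outside $\Omega_i'$. Only boundedly many $\chi_l$ are nonzero on any element, so $|\nabla\zeta_i|\lesssim1/\delta$. We set $u_i=I(\zeta_iw)$.

Let $U_j$ be the union of the elements of $\Omega_j$ at distance less than $\delta$ from some $\Omega_l$ with $l<j$. On the rest of $\Omega_j$ we have $\zeta_j=1$. By the stability of $I$ and Lemma 4.5(c),

$$\sum_{i\ge1}|u_i|_j^2\lesssim|w|_j^2+\delta^{-2}\|w\|^2_{L^2(U_j)}\lesssim|w|_j^2+\delta^{-1}\|w\|^2_{L^2(U_j^*)} .$$

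Fix a sufficiently large constant $C$. The part of $U_j^*$ within distance $C\delta$ of the vertices of $\Omega_j$ has length $\lesssim\delta$, so its contribution is bounded by (4.4).

By (A2), every other point of $U_j^*$ lies on an edge $E$ shared with some $\Omega_l$, $l<j$. For such an edge, $\rho_E=\rho_j$. The point lies outside the two end element sides of $E$, so $w=u-c_E$ there. Finally, Lemma 4.5(b) gives

$$\|u-c_E\|^2_{L^2(E)}=\|u-\bar u_E\|^2_{L^2(E)}+|E|(c_E-\bar u_E)^2\lesssim H|u|_j^2+H(c_E-\bar u_E)^2 .$$

Multiplying by $\rho_j$ and summing over $j$ proves (4.3). ∎

### 4.4. Proof of the upper bounds

Bounded overlap gives $\lambda_{\max}(M^{-1}A)\lesssim1$. By the abstract Schwarz theory [16, Chapter 2], it remains to choose $u_0\in V_0$ and to bound (4.3) by the stated multiple of $a(u,u)$.

*GDSW.* Take $c_P=u(P)$ and $c_E=\bar u_E$. The last sum in (4.3) vanishes, and (4.1) gives $X_j\lesssim\Lambda L|u|_j^2$.

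*RGDSW.* At an interior vertex $P$, let $\Omega_{j(P)}$ be an adjacent subdomain with the largest coefficient, and take $c_P=\bar u_{j(P)}$. This choice goes back to [9]. It determines $c_E$ on every edge with an interior endpoint. All other vertices and edges keep their GDSW values.

Let $\Sigma_P$ be the sum of $\rho_l|u|_l^2$ over the subdomains at $P$, so that $\sum_P\Sigma_P\lesssim a(u,u)$. Suppose that, for some $\alpha,\beta\ge\Lambda$,

$$\rho_E(c_P-\bar u_E)^2\lesssim\alpha\Sigma_P,\qquad\rho_j(c_P-\bar u_j)^2\lesssim\beta\Sigma_P \tag{4.5}$$

for all edges $E$ and subdomains $\Omega_j$ at every interior vertex $P$. Since $c_E$ is an average of vertex values, (4.3) then gives $\kappa^*\lesssim\alpha H/\delta+\beta L$.

By (4.2) and $\rho_j\le\rho_{j(P)}$, the second inequality in (4.5) always holds with the factor $L$. It holds with the factor $\Lambda$ if $\Omega_j$ equals $\Omega_{j(P)}$ or shares an edge with it. Call such a subdomain *close*. For either subdomain $\Omega_j$ adjacent to $E$,

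$$\rho_E(c_P-\bar u_E)^2\lesssim\rho_j(c_P-\bar u_j)^2+\Lambda\rho_j|u|_j^2 .$$

Hence the first inequality in (4.5) always holds with $L$, and it holds with $\Lambda$ if one side of $E$ is close. There are three cases.

- If $m=3$, every subdomain at $P$ is close, so $\alpha=\beta=\Lambda$.
- If $m=4$, at most one subdomain at $P$ is not close, so $\alpha=\Lambda$ and $\beta=L$.
- For general $m$, we have $\alpha=\beta=L$.

This proves the upper bounds in Theorem 4.1.

*Theorem 4.3(c).* Here $\Lambda=1$. Each interior edge belongs to exactly one of the $n^2$ triangles $T$ that lie below the diagonal of their square. Let $V_0$ consist of the functions (3.1) for which the interior edges of each such $T$ share one value $c_T$. Then $\dim V_0\le(n-1)^2+n^2$.

Take $c_P=u(P)$. Take $c_T=\bar u_l$, where $\Omega_l$ has the largest coefficient among $T$ and its edge neighbors. Let $\Sigma_T$ be the energy of $u$ on these triangles. Any two of them share a vertex, so each of them satisfies $\rho_j(c_T-\bar u_j)^2\lesssim L\Sigma_T$.

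Moreover, $T$ equals $\Omega_l$ or shares an edge with it, and $\rho_E\le\rho|_T\le\rho_l$ for each interior edge $E$ of $T$. Thus $\rho_E(c_T-\bar u_E)^2\lesssim\Sigma_T$. Now (4.3) gives $\kappa^*\lesssim H/\delta+L^2$. ∎

## 5. Lower bounds

From now on, $H/h$ is an integer and $\delta\le c_0H$. In particular, $h\le H/64$.

### 5.1. Auxiliary results

For a linear functional $f$ on $V_h$, let $\|f\|_i$ be its norm on $V_i$ with respect to $a(\cdot,\cdot)$. Then

$$f^TM^{-1}f=\sum_{i=0}^N\|f\|_i^2,\qquad f^TA^{-1}f\ge\frac{f(u)^2}{a(u,u)} .$$

The quotient of the two left-hand sides bounds $\lambda_{\min}(M^{-1}A)$ from above. Since $\lambda_{\max}(M^{-1}A)\ge1$, all nonzero $f$ and $u$ satisfy

$$\kappa(M^{-1}A)\ge\frac{f(u)^2}{a(u,u)\sum_{i=0}^N\|f\|_i^2}. \tag{5.1}$$

As in [9, 13, 17], our test functions are nearly constant on subdomains that barely touch. The contacts have size $t$, where $t=0$ or $t$ is a multiple of $h$ with $h\le t\le H/64$. Put

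$$\mu_0=L,\qquad\mu_t=1+\log(H/t)\quad\text{for }t>0 .$$

**Lemma 5.1.** *Let $P$ be a mesh vertex at distance at least $H$ from $\partial\Omega$. There is $\eta_P\in V_h$ that equals one within distance $2t$ of $P$, vanishes at distance $H/4$ or more, and satisfies $|\eta_P|^2_{H^1(\Omega)}\lesssim1/\mu_t$.*

*Proof.* For $t>0$, take the piecewise linear interpolant of the radial function that equals one for $r\le4t$, vanishes for $r\ge H/8$, and is linear in $\log r$ in between. Its energy is $\lesssim1/\log(H/(32t))\lesssim1/\mu_t$.

For $t=0$, the same function with $t=h$ has energy $\lesssim1/(1+\log(H/h))$. A second candidate is $\gamma_k^{-1}\sum_{i=1}^kb_P^i/i$. Its energy is at most a constant times

$$\gamma_k^{-2}\int_0^1\frac{(1-(1-s)^k)^2}s\,ds\le\gamma_k^{-2}\int_0^1\frac{1-(1-s)^k}s\,ds=\gamma_k^{-1}.$$

The better of the two candidates has energy $\lesssim1/L$. ∎

The next lemma produces the product with $H/\delta$. It uses three coefficient values. A region with a very large coefficient pins the coarse function, so the local spaces must split a nearly constant function across an edge.

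**Lemma 5.2.** *Let two subdomains $T^\pm$ share a segment $S$ of length $\simeq H$, and let $\sigma(v)$ be the mean of $v$ on $S$. Let $Z$ be a union of closures of other subdomains, each component of which meets $\partial\Omega$. Assume the following.*

*(i) Some $u\in V_h$ vanishes on $Z$ and satisfies $\sigma(u)=1$ and $|u|^2_{H^1(T^+\cup T^-)}\lesssim1/\mu$.*

*(ii) There is a linear functional $g$ on $V_h|_Z$, bounded uniformly in $\rho$, such that $\sigma(v)=g(v|_Z)$ for all $v\in V_0$.*

*Then $\kappa^*\gtrsim\mu H/\delta$.*

*Proof.* Let $\rho=1$ on $T^\pm$, $\rho=1/\varepsilon$ on $Z$, and $\rho=\varepsilon$ elsewhere. Put $f(v)=\sigma(v)-g(v|_Z)$. Then $\|f\|_0=0$ and $f(u)=1$.

For $i\ge1$, one of $T^\pm$ differs from $\Omega_i$. Lemma 4.5(d) therefore gives $\|\sigma\|_i^2\lesssim\delta/H$, and only boundedly many of these norms are nonzero.

The seminorm $|\cdot|_{H^1(Z)}$ is a norm on the finite-dimensional space $V_h|_Z$. Hence $\sum_{i\ge1}\|g\|_i^2\to0$ as $\varepsilon\to0$. For small $\varepsilon$, we thus have $\sum_i\|f\|_i^2\lesssim\delta/H$ and $a(u,u)\lesssim1/\mu$. Now apply (5.1). ∎

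### 5.2. Vertex-based coarse spaces

*Proof of Theorem 4.2(a).* Scale to $H=1$, and let $\Omega=(-3,4)\times(-3,3)$, $P_0=(0,0)$, and $P_1=(1,0)$. Define

$$T^+=\operatorname{conv}\{P_0,P_1,(1,1)\},\qquad W^+=\operatorname{conv}\{P_0,P_1,(3,2),(0,2)\}\setminus T^+ .$$

Let $T^-$ and $W^-$ be their reflections through the point $(\frac12,0)$. Cut the rest of $\Omega$ into two subdomains along $\{1\}\times[2,3]$ and $\{0\}\times[-3,-2]$, and let $Z$ be the union of their closures. Five subdomains meet at $P_0$ and at $P_1$, and three meet at the other two interior vertices. This is the partition for $t=0$.

We also need a variant with $t>0$, obtained by transferring the tips $W^\pm\cap\{|y|<t\}$ to $T^\pm$. Then three subdomains meet at every interior vertex, and the shortest edge has length $t$. Up to scaling, the modification near $P_0$ and $P_1$ is the same for all $t$. Hence (A1) and (A2) hold uniformly.

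In both cases, $T^+\cup T^-$ meets $Z$ only within distance $2t$ of $P_0$ or $P_1$. There is therefore a function $u\in V_h$ with

$$u=1-\eta_{P_0}-\eta_{P_1}\ \text{ on }T^\pm,\qquad u=0\ \text{ on }Z .$$

If $S$ is the middle half of $[P_0,P_1]$, then condition (i) of Lemma 5.2 holds with $\mu=\mu_t$.

All interior vertices lie in $Z$. For a vertex-based space, condition (ii) thus holds with $g(v)=\sum_P\sigma(\phi_P)v(P)$. We conclude that

$$\kappa^*\gtrsim\mu_tH/\delta . \tag{5.2}$$

The case $t=0$ is the assertion. ∎

Every interior edge of these partitions has an interior endpoint, so (5.2) applies to RGDSW.

*Proof of Theorem 4.2(b).* The domain consists of $27$ cubes of side $H$. Let $Z$ be the union of the eight closed corner cubes. Each of them meets $\partial\Omega$, and $Z$ meets the central cube exactly in the eight interior vertices. Let $T^\pm$ be two tetrahedra of the central cube with a common face. Let $S$ be this face without the element faces that touch its corners.

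Consider the Jacobi polynomials

$$J_r(s)=\frac1{r!\,s^2}\frac{d^r}{ds^r}\big[s^{r+2}(1-s)^r\big].$$

They satisfy $\int_0^1s^2J_rJ_l\,ds=\delta_{rl}/(2r+3)$, and $r$ integrations by parts give $\int_0^1J_r\,ds=1$. Define $q\in\mathbb P_k$ by

$$q(0)=1,\qquad q'=-\frac1{k(k+2)}\sum_{r=0}^{k-1}(2r+3)J_r .$$

Then $q(1)=0$ and $\int_0^1s^2q'^2\,ds=1/(k(k+2))$. On a tetrahedron $K$ with corner $P$, the function $s=1-b_P$ has volume density $3|K|s^2\,ds$. Hence $q(1-b_P)$ has energy $\lesssim h/k^2$.

Let $u=1-\sum_Pq(1-b_P)$ on the central cube, with the sum taken over its corners, and let $u=0$ on $Z$. The trace estimate of Lemma 4.5(d) holds on tetrahedra by the same radial integration, and it now gives $\|\sigma\|_i^2\lesssim\delta/H^2$. With the same $g$ as in part (a), the proof of Lemma 5.2 yields $\kappa^*\gtrsim(H^2/\delta)(k^2/h)$. ∎

### 5.3. Products of logarithms

For these bounds we use a chain of squares with narrow contacts. A unit difference across a contact costs energy $\lesssim1/\mu_t$ in $V_h$. In the coarse space, a unit difference between consecutive contacts costs energy $\gtrsim L$.

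Let $n=\lceil L\rceil$ and $\Omega=(0,(3n+2)H)^2$. Cut each row $rH<y<(r+1)H$ vertically at all $x\in H\mathbb Z-rt$ that are at distance at least $H$ from the lateral sides of $\Omega$. The resulting rectangles satisfy (A1) and (A2) uniformly. For $t=0$, this is the usual partition into squares, with $m=4$. For $t>0$, we have $m=3$, and the shortest edge has length $t$.

**Lemma 5.3.** *On this partition, $\kappa^*\gtrsim\mu_tL$ in each of the following cases:*

*(a) $t=0$, and $V_0$ is the RGDSW space;*

*(b) $t\ge\sqrt{Hh}$, and $V_0$ is any subspace of the GDSW space.*

*Proof.* Put $x_j=j(H-t)$. Let $\rho=1$ on the subdomains

$$B_j=(x_j,x_j+H)\times(jH,(j+1)H),\qquad n\le j\le3n,$$

and let $\rho=\varepsilon$ elsewhere. The squares $B_{j-1}$ and $B_j$ meet in $S_j=[x_j,x_j+t]\times\{jH\}$. Let $\sigma_j(v)$ be the mean of $v$ on the middle half of $S_j$, or its value at the point $S_j$ if $t=0$. Define

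$$f=\sum_{j=n+1}^{2n}(\sigma_{j+n}-\sigma_j).$$

*The coarse norm.* Let $v\in V_0$ have the form (3.1). Suppose that two edges $E,E'$ of $B_j$, both of length at least $\tau\ge\sqrt{Hh}$, meet at a vertex. At distance $r\le\tau/2$ from this vertex, the values of $v$ on $E$ and $E'$ differ by

$$(c_E-c_{E'})\big(1-p(\min(1,r/h))\big).$$

We apply the Cauchy–Schwarz inequality on the circular arcs in $B_j$ about the vertex. With Lemma 4.6, this gives

$$|v|^2_{H^1(B_j)}\ge(c_E-c_{E'})^2\int_0^{\tau/2}\frac{\min(1,kr/h)^2}{4\pi r}\,dr\gtrsim L\,(c_E-c_{E'})^2 . \tag{5.3}$$

In case (a), the values $c_E$ on the right and bottom edges of $B_j$ differ by $\frac12(\sigma_{j+1}(v)-\sigma_j(v))$. In case (b), we have $t\ge4h$, so $\sigma_j(v)$ is the value $c_E$ on the edge $S_j$. We then apply (5.3) at the three vertices between $S_j$ and $S_{j+1}$ along the bottom and right sides of $B_j$. In both cases,

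$$a(v,v)\gtrsim L\sum_{j=n+1}^{3n-1}\big(\sigma_{j+1}(v)-\sigma_j(v)\big)^2 .$$

Since $|f(v)|\le n\sum_j|\sigma_{j+1}(v)-\sigma_j(v)|$, we obtain $\|f\|_0^2\lesssim n^3/L$.

*The local norms.* Let $v\in V_i$ with $i\ge1$. One of $B_{j-1}$ and $B_j$ differs from $\Omega_i$. On that square, parts (a), (b), and (d) of Lemma 4.5 give $\sigma_j(v)^2\lesssim\mu_t\,a(v,v)$. Each $\Omega_i'$ meets boundedly many contacts, and each contact meets boundedly many $\Omega_i'$. Therefore

$$\sum_{i\ge1}\|f\|_i^2\lesssim n\mu_t\le nL\le n^3/L .$$

*The test function.* On $B_j$, let $u=j+\eta_P$ with $P=(x_{j+1},(j+1)H)$. Both prescriptions on $S_j$ equal $j$, so they extend to a function $u\in V_h$. We have $f(u)=n^2$, and $a(u,u)\lesssim n/\mu_t$ for small $\varepsilon$. By (5.1),

$$\kappa^*\gtrsim\frac{n^4}{(n/\mu_t)(n^3/L)}=\mu_tL .\qquad∎$$

### 5.4. Proof of the lower bounds in Theorem 4.1

Let $t_1=h\lceil d/h\rceil$ and $t_2=h\lceil\sqrt{Hd}/h\rceil$. Since $d\le c_0H$, both lie in $[d,H/64]$. Moreover, $t_2\ge\sqrt{Hh}$ and $\mu_{t_1}\simeq\mu_{t_2}\simeq\Lambda$. The preceding sections give the following bounds.

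| Example | Coarse spaces | $m$ | Lower bound |
|---|---|---|---|
| Lemma 5.3 with $t=t_2$ | GDSW and RGDSW | 3 | $\Lambda L$ |
| (5.2) with $t=t_1$ | RGDSW | 3 | $\Lambda H/\delta$ |
| Lemma 5.3 with $t=0$ | RGDSW | 4 | $L^2$ |
| (5.2) with $t=0$ | RGDSW | 5 | $LH/\delta$ |

It remains to obtain the term $H/\delta$ for GDSW, which is the effect described in [3]. Take the first partition in the table and $\rho\equiv1$. Let $f$ be the difference of the means over the second and third quarters of the right side of $B_n$. Then $\|f\|_0=0$, and Lemma 4.5(d) gives $\sum_i\|f\|_i^2\lesssim\delta/H$.

Let $\chi$ be a cutoff that equals one on this side, is supported within distance $H/2$ of it, and has gradient $\lesssim1/H$. The piecewise linear interpolant $u$ of $\chi\cdot(y/H-n)$ satisfies $|f(u)|=\frac14$ and $a(u,u)\lesssim1$. Thus $\kappa^*\gtrsim H/\delta$ by (5.1).

Each term of each bound $\mathcal B$ is now attained on a partition allowed in that row. Choosing the example for the larger term completes the proof. ∎

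### 5.5. Proof of the dimension bounds

We prove parts (a) and (b) of Theorem 4.3. Scale to $H=1$. Let $\mathcal H$ be the set of horizontal edges from $(i,j)$ to $(i+1,j)$ with $2\le i\le n-3$ and $2\le j\le n-2$. It has at least $(n-4)^2$ elements. For $E\in\mathcal H$, let $D_E$ be the closed parallelogram formed by the two triangles $T^\pm$ adjacent to $E$.

*Step 1. If $\kappa^*<\infty$, then for each $E\in\mathcal H$ some $\psi_E\in V_0$ equals one at the four corners of $D_E$ and vanishes at all other lattice points.*

Place the origin at the left endpoint of $E$, so that $D_E=\{0\le x\le1,\ 0\le x-y\le1\}$. Let

$$G=\overline\Omega\cap\big(\{x\le-1\}\cup\{x\ge2\}\cup\{x-y\le-1\}\cup\{x-y\ge2\}\big),$$

and let $Y=D_E\cup G$. The set $G$ is a union of closed subdomains. It contains all lattice points outside $D_E$, and each of its components meets $\partial\Omega$. Let $u$ be linear on each subdomain, with the required lattice values. Then $u=1$ on $D_E$ and $u=0$ on $G$.

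Suppose that $u|_Y\notin V_0|_Y$. Then some functional $f$ that depends only on values in $Y$ vanishes on $V_0$ and has $f(u)=1$. Let $\rho=1$ on $Y$ and $\rho=\varepsilon$ elsewhere.

For $i\ge1$, a function in $V_i$ with zero energy on $Y$ vanishes on $G$ by the boundary condition. It also vanishes on $D_E$ by Lemma 4.5(d). Hence $|\cdot|_{H^1(Y)}$ is a norm on $V_i|_Y$, and $\|f\|_i$ stays bounded as $\varepsilon\to0$. Since $a(u,u)\to0$, (5.1) gives $\kappa^*=\infty$, a contradiction. Thus some $\psi_E\in V_0$ agrees with $u$ on $Y$.

*Step 2. If $\kappa^*<cLH/\delta$ for a sufficiently small constant $c$, then for each $E\in\mathcal H$ some $\phi_E\in V_0$ is nonzero on $E$ and vanishes at all lattice points and on all other horizontal edges.*

The triangles $T^\pm$ and their four edge neighbors form a simple polygon whose closure lies in $\Omega$. Let $Z$ be the closure of its complement in $\Omega$. This set is connected and meets $\partial\Omega$. It contains all lattice points and all horizontal edges other than $E$, and it meets $D_E$ only in the four corners.

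Let $S$ be the middle half of $E$. Take $u=0$ on $Z$ and $u=1-\sum_P\eta_P$ on $D_E$, where $t=0$ and $P$ runs over the corners. Then condition (i) of Lemma 5.2 holds with $\mu=L$.

If every $v\in V_0$ that vanishes on $Z$ had $\sigma(v)=0$, then $\sigma$ would factor on $V_0$ through the restriction to $Z$. Since $V_0$ does not depend on $\rho$, condition (ii) would hold, and Lemma 5.2 would contradict the assumed bound. This proves the existence of $\phi_E$.

*Step 3. Linear independence.*

Suppose that $\sum_E\beta_E\psi_E$ vanishes at all lattice points, and that some $\beta_E$ is nonzero. Choose such an edge $E$ at the greatest height. The top corner of $D_E$ belongs to no other $D_{E'}$ with $E'$ at the same or a lower height. Evaluation at that corner gives $\beta_E=0$, a contradiction. Thus the lattice values of the $\psi_E$ are linearly independent, which proves (a).

Under the hypothesis of Step 2, both families exist. The $\phi_E$ vanish at the lattice points, and their restrictions to the horizontal edges are linearly independent. Hence all $2|\mathcal H|$ functions are linearly independent, which proves (b). ∎

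## 6. Conclusion

For $\mathbb P_k$ elements, subdomainwise constant coefficients, and partitions satisfying (A1)–(A3) with small $\delta/H$ and $d/H$, the worst-case condition numbers of GDSW and RGDSW have been determined up to constants. Short edges make both logarithms in (1.1) necessary for GDSW, while the overlap enters additively. For RGDSW, four subdomains at a vertex can produce a squared logarithm, and five can make a logarithm multiply $H/\delta$.

The latter product is shared by all vertex-based spaces. On the triangular partition, a coefficient-independent space removes it only at about twice the RGDSW dimension. In three dimensions, the same construction replaces the logarithm by the algebraic factor $Hk^2/h$ in the lower bound.

The examples use at most three coefficient values, and we have not estimated how large their contrast must be. Quadrilateral elements, virtual elements, and upper bounds in three dimensions are not treated.
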